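# Model-free delay adaptation at the optimal rate for noisy Lipschitz systems with approximate predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-adaptive predictor feedback estimates the delay from an exact model, even when the predictor in the control law is learned and inexact. We show that the update law can do without the model, and that the predictor error need not bias the delay estimate. We consider globally Lipschitz, exponentially stabilizable plants with nondegenerate additive noise, an exactly measured state, a sampled-and-held input, and a feedback that has some effect on the plant. The actuator state is not measured. The delay lies in a known interval and may drift at a rate bounded by a small known $\mu\ge0$. The predictor is any map whose error is at most a constant, below an explicit threshold, plus a small multiple of the size of the state and input history. Our update law uses only measured signals and coarse bounds. From every initial condition, it keeps all moments of the state bounded and estimates the delay with error $O(1/t+\sqrt\mu)$. In particular, the estimate of a constant delay converges to the true value, and the control error due to adaptation has finite expected energy. No estimator has a better worst-case order under any mean-square bounded input held on the same clock, even if it knows the plant exactly.

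## 1 Introduction

This paper asks whether an inexact predictor must leave a delay-adaptive controller with an inexact delay. Bhan, Krstic and Shi [1] gave the first stability guarantees for delay-adaptive control with neural operator predictors. Three restrictions remain in their results:

- Without a measurement of the actuator state, the initial delay error must be small.
- The ultimate bound grows with the width of the delay interval, and the estimate is not shown to converge.
- The update laws they propose are written in terms of the exact dynamics and the exact predictor, which is the object the network was meant to replace.

We remove all three for globally Lipschitz plants with nondegenerate process noise and a held input, under a global bound on the predictor error (Theorem 1). We also allow the delay to drift slowly, and we prove that the estimation rate is optimal for inputs held on the given clock (Theorem 2).

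The idea is that a held input has jumps. Each jump reappears, one delay later, as a jump in the drift of the state. Unknown Lipschitz dynamics change the size and direction of that jump, but not its time of arrival. The work lies in finding the arrival time in noise, matching it to the right sample, and keeping the loop stable meanwhile, all without a model or a probing signal.

### 1.1 Predictor feedback with unknown delays

Nonlinear predictor feedback and its numerical implementation are developed in [3,4]. Neural operator predictors for known delays appear in [5,6]. For an unknown delay and an exact model, Bresch-Pietri and Krstic [2] proved global stability when the actuator state is measured and local stability when it is not. The analysis in [1] builds on theirs.

Batch least-squares identifiers recover the delay in finite time for classes of deterministic linear systems [7,8]. A data-driven design for linear discrete-time plants with finitely many candidate delays is given in [9]. For noisy nonlinear plants, [10] obtains regret bounds by comparing candidate models while injecting excitation.

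### 1.2 Delay and change-point estimation

Several of our ingredients are known. The rate $1/t$ for a delay was found by Küchler and Kutoyants [11] for uncontrolled linear equations with known coefficients. The corresponding rate for a jump in an otherwise unknown signal is due to Korostelev [12], and differences of one-sided averages are a standard way to locate such a jump [13]. Input singularities are used for delay identification in [14]. Our safeguard belongs to the family of switching controllers [15,16], and we use the universality of Gaussian features [17].

The contribution here is the closed-loop result. The plant is nonlinear and unknown to the estimator, and the data come from a controller that may be destabilizing until the delay is found.

### 1.3 Notation

We write $|\cdot|$ for Euclidean, operator and Hilbert space norms, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $x_+=\max\{x,0\}$. Constants $C$ and $C_p$ may change from line to line. They may depend on the plant, the noise, the design parameters and the initial condition, and $C_p$ also on $p$. They never depend on time, on $\mu$, on the delay function or on the particular approximate predictor.

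## 2 Technical background

### 2.1 The plant

Consider
$$dX(t)=f\big(X(t),U(t-D(t))\big)\,dt+\sigma\,dW(t),\tag{1}$$
where $X\in\mathbb R^n$, $U\in\mathbb R^m$, $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$, and $\sigma$ is an invertible matrix.

A delay is *admissible* if it is a deterministic function with values in $\mathcal D=[\underline D,\overline D]$ and Lipschitz constant at most $\mu$. Here $0<\underline D<\overline D$ and $\mu\in[0,1]$ are known. The initial state and the bounded initial input on $[-\overline D,0)$ are deterministic. The controller observes $X$ and remembers its own inputs. We measure the size of the loop by
$$Z(t)=|X(t)|+\sup_{t-\overline D\le s<t}|U(s)|.$$

**Assumption 1.** $f(0,0)=0$ and $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$.

**Assumption 2.** There is an $L$-Lipschitz feedback $\kappa$ with $\kappa(0)=0$ such that all solutions of $\dot x=f(x,\kappa(x))$ satisfy $|x(t)|\le M_0e^{-\lambda t}|x(0)|$, where $\lambda>0$.

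**Assumption 3.** There are points $x^\circ,\xi_1,\xi_2$ with
$$c_0:=|f(x^\circ,\kappa(\xi_1))-f(x^\circ,\kappa(\xi_2))|>0.$$

Assumptions 1 and 2 correspond to the growth and stability conditions of [1,2]. We take the Lipschitz bound in $u$ to be global, and we need no differentiability. Assumption 3 is the only identifiability condition. If it fails, all values of $\kappa$ act on the plant in the same way, and the feedback can reveal nothing about the delay.

### 2.2 Exact and approximate predictors

**Definition 1.** For $d\in\mathcal D$, the *exact predictor* is $P_d(t)=x(t)$, where
$$\dot x(s)=f(x(s),U(s))\ \text{ on }[t-d,t],\qquad x(t-d)=X(t).\tag{2}$$

This is the endpoint of the predictor operator of [1], applied to the stored input.

**Lemma 1.** *Under Assumption 1 there is $c=c(L,\overline D)$ such that*
$$|P_d(t)|\le e^{L\overline D}\Big(|X(t)|+L\int_{t-d}^t|U|\Big),\qquad |P_d(t)-P_{d'}(t)|\le c|d-d'|Z(t).\tag{3}$$

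**Proof.** Gronwall's inequality gives the first bound, along the whole solution of (2). Hence $|\dot x|\le cZ(t)$. For $d'<d$, both predictors are endpoints of the same flow over $[t-d',t]$. Their starting points $x(t-d')$ and $X(t)$ differ by at most $c(d-d')Z(t)$. A second use of Gronwall's inequality finishes the proof. ∎

The controller has only an approximation $\hat P_d(t)$, which is a measurable function of $X(t)$, the stored input and $d$.

**Assumption 4.** Whenever the approximation is evaluated,
$$|\hat P_d(t)-P_d(t)|\le\epsilon+\epsilon_1Z(t).$$

No continuity of $\hat P$ is required. The bound must be global because Gaussian noise leaves every compact set. The term $\epsilon_1Z$ allows a network on its training domain to be combined with a cruder predictor outside it; see Section 6.

### 2.3 Probabilistic tools

We use Girsanov's theorem [18], the inequalities of Azuma and Pinsker, and two moment bounds.

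- A sum of $K$ i.i.d. centered variables with finite moments has $\|\cdot\|_p$-norm at most $C_p\sqrt K$ (Marcinkiewicz–Zygmund).
- A Hilbert-space-valued Itô integral $\int\Psi\,dW$ with $\int|\Psi|^2dt\le v$ almost surely has $\|\cdot\|_p$-norm at most $C_p\sqrt v$ (Burkholder–Davis–Gundy [19]).

## 3 A model-free update law

The design has three parameters: an epoch length $\tau\ge6\overline D$, a sampling period $h\le\underline D$ with $\tau/h\in\mathbb N$, and a constant $b>0$.

**Clock and control law.** Let $t_k=k\tau$, and call $[t_k,t_{k+1})$ *epoch $k$*. The input is updated at the times
$$\mathcal S=\{0,h,2h,\dots\}\cup\{t_k+4h/3:k\ge0\},$$
so each epoch has one extra sample. The two *markers*
$$s_{1,k}=t_k+h,\qquad s_{2,k}=t_k+4h/3$$
form the only pair of sampling times in the epoch at distance $h/3$. The estimate $\hat D(t)$ is constant on each epoch, and
$$U(t)=\kappa\big(\hat P_{\hat D(s)}(s)\big),\qquad s=\max(\mathcal S\cap[0,t]).\tag{4}$$

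**Blocks.** Epochs are grouped into consecutive blocks $l=0,1,\dots$ Block $l$ starts at time $T_l$, has index set $\mathcal I_l$, and contains
$$K_l=\min\{2^l,\lfloor\mu^{-1/2}\rfloor\}$$
epochs. For $\mu=0$ this means $K_l=2^l$.

**Estimator.** For $z\in\mathbb R^{n+2m}$, let $\psi(z)$ be the function $\zeta\mapsto e^{-|\zeta-z|^2}$. As a map into $L^2(\mathbb R^{n+2m})$, $\psi$ is bounded and Lipschitz.

In block $l$, put
$$K=K_l,\qquad\eta=h/K,\qquad w=\lfloor\sqrt K\rfloor\,\eta.$$
Let $[y]$ be the largest point of the lattice $\underline D+\eta\mathbb Z$ that does not exceed $y$. For $a\in\{1,2\}$ and each lattice point $d\in\mathcal D$, define
$$\psi_{a,k}(y)=\psi\big(X(s_{a,k}+[y]),\,U(s_{a,k}),\,U(s_{a,k}^-)\big),$$
$$G_a(d)=\sum_{k\in\mathcal I_l}\int_{d-w}^{d+w}\operatorname{sgn}(y-d)\,\psi_{a,k}(y)\,dX(s_{a,k}+y).\tag{5}$$

Each integral is a finite sum of increments of $X$ inside epoch $k$. Its integrand is adapted because $w\le\underline D$. The value $G_a(d)$ lies in $\mathcal H=L^2(\mathbb R^{n+2m};\mathbb R^n)$. Its squared norm is an explicit finite sum, since $\langle\psi(z),\psi(z')\rangle$ is a constant multiple of $e^{-|z-z'|^2/2}$.

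At the end of the block, set
$$\check D_{l+1}=\arg\max_d\ \min\{|G_1(d)|,|G_2(d)|\}.\tag{6}$$
Ties go to the smallest $d$, and $\check D_0\in\mathcal D$ is arbitrary.

**Safeguard.** Fix $d_1,\dots,d_N\in\mathcal D$ so that every point of $\mathcal D$ is within $h^2$ of one of them. At the start of block $l$, set $d_0=\check D_l$. Give $d_0$ the score $0$ and every other candidate the score $bK_l$.

In each epoch $k$ of the block, $\hat D$ is the candidate with the least score, with ties going to the lowest index. After the epoch, the score of that candidate increases by $g_k^2$, where
$$g_k=\big(Z(t_{k+1})-\tfrac12Z(t_k)\big)_+.\tag{7}$$

Formulas (5)–(7) involve neither $f$, $\kappa$, $\sigma$ nor any predictor. The input is piecewise constant and delayed, so the closed loop has a unique strong solution for all time.

## 4 Stability and estimation under approximate predictors

Write
$$\rho(t)=\frac1{1+t}+\sqrt\mu.$$

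**Theorem 1.** *Let Assumptions 1–3 hold. There are $\tau,h^*,c^*>0$, depending only on $n,L,M_0,\lambda,\underline D,\overline D$, with the following property. Fix $h\le h^*$ with $\tau/h\in\mathbb N$, and fix*
$$\epsilon\le\epsilon^*:=\frac{c_0}{4L^2},\qquad b\ge1+c^*(\epsilon+|\sigma|)^2.$$
*Then there are $\mu^*,\epsilon_1^*>0$, independent of the initial condition, such that the following holds if $\mu\le\mu^*$ and Assumption 4 is satisfied with $\epsilon_1\le\epsilon_1^*$.*

*For every admissible delay, every initial condition, every $p\ge1$ and all $t\ge0$, the closed loop (1), (4)–(7) satisfies*
$$\|Z(t)\|_p\le c_p(\epsilon+|\sigma|)+C_p\,\rho(t),\tag{8}$$
$$\|\hat D(t)-D(t)\|_p\le C_p\,\rho(t),\tag{9}$$
*where $c_p$ depends only on $p,n,L,M_0,\lambda,\overline D$. Moreover, the control error due to adaptation, $e(s)=\kappa(P_{\hat D(s)}(s))-\kappa(P_{D(s)}(s))$, satisfies*
$$\mathbb E|e(s)|^2\le C\rho(s)^2,\qquad\sum_{s\in\mathcal S,\ s\le T}\mathbb E|e(s)|^2\le C(1+\mu T).\tag{10}$$

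Estimate (9) has no residual term in $\epsilon$. If $\mu=0$, it gives $\sum_k\mathbb E|\hat D(t_k)-D|^2<\infty$. Hence $\hat D(t)\to D$ almost surely, although the predictor never improves. The ultimate bound in (8) is then the one that our analysis gives for a known delay, and it does not involve $\overline D-\underline D$.

The benchmark in (10) is predictor feedback with the current true delay, as in [20]. At each sampling time, $U(s)$ differs from this benchmark by at most $L(\epsilon+\epsilon_1Z(s))+|e(s)|$. The first term would be present even if the delay were known. If $\hat P$ satisfies a Lipschitz bound in $d$ like (3), the same proof gives (10) with $\hat P$ in place of $P$.

Theorem 1 does not contain the theorems of [1], which concern a noise-free plant and a continuously updated input. Noise supplies the excitation here, and $C_p$ is not uniform as $\sigma\to0$. Our thresholds are conservative and our constants are large. Finally, the estimator reads the state on a mesh of width $h/K_l$, which shrinks indefinitely when $\mu=0$.

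**Proof.** We first bound the state without any information about the delay. This yields excitation, then the estimation rate, and finally (8)–(10). Put
$$Z_k=Z(t_k),\qquad\bar Z_k=\sup_{[t_k,t_{k+1}]}Z,\qquad\omega_k=\sup_{t_k\le t'<t\le t_{k+1}}\frac{|\sigma(W(t)-W(t'))|}{((t-t')/\tau)^{1/3}}.$$
The $\omega_k$ are i.i.d., and $\|\omega_k\|_p\le c(p,n,\tau)|\sigma|$.

**Lemma 2.** *There are $\tau\ge6\overline D$, $c_1\ge1$ and $\bar\epsilon_1>0$, depending only on $L,M_0,\lambda,\overline D$, and $h^*\le\underline D$, depending also on $\underline D$, such that for $h\le h^*$ and $\epsilon_1\le\bar\epsilon_1$ every epoch satisfies*
$$\bar Z_k\le c_1(Z_k+\epsilon+\omega_k).\tag{11}$$
*If $|\hat D(t)-D(t)|\le2h^2$ throughout epoch $k$, then also*
$$Z_{k+1}\le\tfrac12Z_k+c_1(\epsilon+\omega_k).\tag{12}$$

The proof is in Appendix A. Choose $c^*$ so that $c_1^2\,\mathbb E(\epsilon+\omega_0)^2\le c^*(\epsilon+|\sigma|)^2$.

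Call a sequence of events $\mathcal A_l$ *overwhelming* if $\mathbb P(\mathcal A_l^c)\le C_pK_l^{-p}$ for every $p$. Since $K_l\le K_{l+1}\le2K_l$, shifting the index by one preserves this property. The terms of
$$\Omega_l=c_1^2\sum_{k\in\mathcal I_l}(\epsilon+\omega_k)^2$$
are i.i.d. with mean at most $b-1$. Therefore $\|\Omega_l\|_p\le C_pK_l$, and the events $\{\Omega_l<bK_l\}$ are overwhelming.

*Step 1: the safeguard bounds the state.*

**Lemma 3.** *There are $\mu^*>0$ and $R$, independent of $\epsilon_1\le\bar\epsilon_1$ and of the initial condition, such that for $\mu\le\mu^*$ we have $\|Z_k\|_p\le C_p\sqrt{K_l}$ for $k\in\mathcal I_l$, and the events*
$$\mathcal A_l=\Big\{\sum_{k\in\mathcal I_l}(1+\bar Z_k+\omega_k)^2\le\tfrac12R^2K_l\Big\}$$
*are overwhelming.*

**Proof.** Take $\mu^*\le(h^2/\tau)^2$ and write $K=K_l$. During the block, $D$ varies by at most $\mu K\tau\le h^2$.

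Call a candidate *good* if it is within $h^2$ of $D(T_l)$. At least one candidate is good. Every epoch that uses a good candidate satisfies (12), so $g_k\le c_1(\epsilon+\omega_k)$ in that epoch. Hence the score of a good candidate never exceeds $bK+\Omega_l$.

Call an epoch *final* if its candidate is not used again in the block. There are at most $N+1$ final epochs. When a candidate is selected for its final epoch, its score is the least one, and that score includes all its earlier terms $g_k^2$. Thus
$$\sum_{k\text{ not final}}g_k^2\le(N+1)(bK+\Omega_l).$$

By (7) and (11), $Z_{k+1}^2\le\alpha_kZ_k^2+\zeta_k$, where
$$(\alpha_k,\zeta_k)=\begin{cases}(\tfrac12,\ 2g_k^2),&k\text{ not final},\\(2c_1^2,\ 2c_1^2(\epsilon+\omega_k)^2),&k\text{ final}.\end{cases}$$
A product of $i$ consecutive factors $\alpha_k$ within the block is at most $(4c_1^2)^{N+1}2^{-i}$. Iterating, and writing $Y_l=Z(T_l)^2$, we obtain
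$$\sum_{k\in\mathcal I_l}Z_k^2\le C_0(Y_l+K+\Omega_l),\qquad Y_{l+1}\le C_0(2^{-K}Y_l+K+\Omega_l),\tag{13}$$
where $C_0$ depends only on $c_1,N,b$.

Reduce $\mu^*$ so that $C_02^{-K}\le\frac12$ for $K\ge\lfloor(\mu^*)^{-1/2}\rfloor$. This inequality then holds in all blocks after an initial number that is bounded independently of $\mu$. As $K_l$ is nondecreasing, (13) gives $\|Y_l\|_p\le C_pK_l$, and then the bound on $\|Z_k\|_p$.

By Markov's inequality, the events $\{2^{-K_{l-1}}Y_{l-1}\le1\}$ are overwhelming. Intersect them with $\{\Omega_{l-1}<bK_{l-1}\}$ and $\{\Omega_l<bK_l\}$. On the intersection, (13) and (11) imply $\mathcal A_l$, with $R$ depending only on $C_0,c_1,b$. ∎

*Step 2: the arrival of a marker is visible.*

Fix a block and write $K=K_l$. Let $d_*=[D(T_{l+1})]$, which is a deterministic lattice point in $\mathcal D$. Since $\mu K^2\le1$,
$$|D(t)-d_*|\le\beta:=(\tau+h)/K\quad\text{throughout the block.}\tag{14}$$
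For a fixed $a$, abbreviate $s_k=s_{a,k}$ and set
$$z_k=(x_k,u_k,u_k')=\big(X(s_k+d_*),\,U(s_k),\,U(s_k^-)\big).$$
With $F(x,u,u')=f(x,u)-f(x,u')$, define the accumulated jump
$$J_a=\sum_{k\in\mathcal I_l}F(z_k)\,\psi(z_k)\in\mathcal H.$$

**Lemma 4.** *There are $\epsilon_1^*\in(0,\bar\epsilon_1]$ and $c_2>0$, independent of the initial condition, such that for $\epsilon_1\le\epsilon_1^*$ the events $\{\min_a|J_a|\ge c_2K_l\}$ are overwhelming.*

The proof is in Appendix B.

*Step 3: the estimator locates the arrival.*

**Lemma 5.** $\|\check D_{l+1}-D(T_{l+1})\|_p\le C_p/K_l$.

**Proof.** The claim is trivial for bounded $K$, so we take $K$ large. In particular, $l\ge1$, $\beta\le w$ and $4w<h/3$.

By (1), $G_a=A_a+M_a$. Here $M_a$ is (5) with $\sigma\,dW$ in place of $dX$, and
$$A_a(d)=\int_{d-w}^{d+w}\operatorname{sgn}(y-d)\,q(y)\,dy,$$
$$q(y)=\sum_kf\big(X(s_k+y),\,U(s_k+y-D(s_k+y))\big)\,\psi_{a,k}(y).$$

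The signed windows centered at $d$ and $d_*$ differ by a function bounded by $2$, whose $L^1$ norm is at most $4|d-d_*|$. Windows in different epochs are disjoint. Hence
$$\|M_a(d)\|_p\le C_p\sqrt{Kw},\qquad\|M_a(d)-M_a(d_*)\|_p\le C_p\sqrt{K|d-d_*|}.\tag{15}$$
There are at most $CK$ lattice points in $\mathcal D$, and $Kw\ge h\sqrt K/2$. A union bound and Lemmas 3 and 4 show that
$$\mathcal B_l=\mathcal A_l\cap\Big\{\min_a|J_a|\ge c_2K\Big\}\cap\Big\{\max_{a,d}|M_a(d)|\le\tfrac18c_2Kw\Big\}$$
is overwhelming. We work on $\mathcal B_l$.

Within epoch $k$, the drift is bounded by $L\bar Z_k$, and
$$|X(t)-X(t')|\le C(\bar Z_k+\omega_k)|t-t'|^{1/3}.$$
Suppose the time arguments of $X$ in the $k$th term of $q$ are moved by at most $4w$, while the input values are kept fixed. That term then changes by at most $Cw^{1/3}(1+\bar Z_k+\omega_k)^2$. On $\mathcal A_l$, the total change is at most
$$CKw^{1/3}.\tag{16}$$

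*Far points.* Let $|d-d_*|>2w$. By (14), the delayed time arguments that occur in $A_a(d)$ lie in the intervals
$$s_{a,k}+(d-d_*)+[-2w,2w].$$
We claim that for at least one $a$ these intervals contain no sampling time. By periodicity, it suffices to consider one $k$.

Suppose that the intervals for $a=1,2$ contain $s',s''\in\mathcal S$. Then $|s''-s'-h/3|\le4w<h/3$. Since $\mathcal S\subset(h/3)\mathbb Z$, we have $s''-s'=h/3$, so $s'=s_{1,j}$ for some $j$. As $|s'-s_{1,k}|\le\overline D+2w<\tau$, we get $j=k$. This forces $|d-d_*|\le2w$, a contradiction.

For the value of $a$ just found, the delayed input is constant on each window. The signed window integrates to zero, so (16) gives
$$|A_a(d)|\le CKw^{4/3}.\tag{17}$$

*Near points.* Let $|d-d_*|\le2w$, and let $a$ be either index. On the window, the delayed input equals $u_k$ for $y>d_*+\beta$ and $u_k'$ for $y<d_*-\beta$. By (16),
$$q(y)=\sum_kf(x_k,u_k')\psi(z_k)+J_a\mathbf 1_{y\ge d_*}+r(y),\qquad|r(y)|\le CK\big(w^{1/3}+\mathbf 1_{|y-d_*|\le\beta}\big).$$
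Integrating, and using $K\beta\le C$, we get
$$A_a(d)=(w-|d-d_*|)_+\,J_a+E_a(d),\tag{18}$$
$$|E_a(d)|\le C(Kw^{4/3}+1),\qquad|E_a(d)-E_a(d_*)|\le C(Kw^{1/3}|d-d_*|+1).\tag{19}$$

*Comparison.* For large $K$, the bound (17) and the first bound in (19) are at most $\frac18c_2Kw$. Therefore
$$\min_a|G_a(d_*)|\ge\tfrac34c_2Kw,\qquad\min_a|G_a(d)|\le\tfrac14c_2Kw\quad\text{if }|d-d_*|>w.$$
It follows that $|\check D_{l+1}-d_*|\le w$.

Now let $d=d_*+i\eta$ with $\theta:=|i|\eta/w\le1$, and put $H_a=E_a+M_a$. Equation (18) yields the identity
$$G_a(d)=(1-\theta)G_a(d_*)+\theta H_a(d_*)+H_a(d)-H_a(d_*).$$
We have $|H_a(d_*)|\le\frac14c_2Kw$ and $\theta Kw=h|i|$. With (19), this gives, for large $K$,
$$|G_a(d)|\le|G_a(d_*)|-\tfrac14c_2h|i|+C+|M_a(d)-M_a(d_*)|.$$

If $\check D_{l+1}=d$, then $|G_a(d)|\ge|G_a(d_*)|$ for the index $a$ that minimizes $|G_a(d_*)|$. For that index,
$$|M_a(d)-M_a(d_*)|\ge\tfrac14c_2h|i|-C.$$
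By (15) and Markov's inequality,
$$\mathbb P(\mathcal B_l,\ \check D_{l+1}=d_*+i\eta)\le C_p(1+|i|)^{-p-2}\quad\text{for every }p.$$
Summing over $i$ gives $\mathbb E|\check D_{l+1}-d_*|^p\le C_p\eta^p+\overline D^{\,p}\,\mathbb P(\mathcal B_l^c)\le C_pK^{-p}$. Finally, $|d_*-D(T_{l+1})|\le\eta$. ∎

*Step 4: conclusion.*

By Lemma 5, the events
$$\mathcal E_l=\{|\check D_l-D(T_l)|\le h^2,\ \Omega_l<bK_l\}$$
are overwhelming. On $\mathcal E_l$, the candidate $d_0$ is good and its score stays below $bK_l$. Thus $\hat D=\check D_l$ throughout the block, and every epoch satisfies (12).

The delay varies by at most $\tau/K_l$ in the block. For $t$ in block $l$ we therefore have
$$\|\hat D(t)-D(t)\|_p\le\|\check D_l-D(T_l)\|_p+\tau/K_l+\overline D\,\mathbb P(\mathcal E_l^c)^{1/p}\le C_p/K_l.$$
Either $K_l=2^l\ge t/(2\tau)$ or $K_l=\lfloor\mu^{-1/2}\rfloor$. In both cases $1/K_l\le C\rho(t)$, which proves (9).

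Next let $k\in\mathcal I_l$ with $l\ge1$. On $\mathcal E_{l-1}\cap\mathcal E_l$, iterating (12) from $T_{l-1}$ gives
$$Z_k\le2^{-K_{l-1}}Z(T_{l-1})+c_1\sum_{j<k}2^{-(k-1-j)}(\epsilon+\omega_j).$$
Off this event, we use the Cauchy–Schwarz inequality and $\|Z_k\|_{2p}\le C_p\sqrt{K_l}$. Together these give
$$\|Z_k\|_p\le2c_1(\epsilon+\|\omega_0\|_p)+C_p/K_l,$$
which also holds trivially for $l=0$. Now (11) gives (8).

Finally, (3) gives $\mathbb E|e(s)|^2\le C\|\hat D(s)-D(s)\|_4^2\,\|Z(s)\|_4^2\le C\rho(s)^2$. Summing over $s$ proves (10). ∎

## 5 Optimality of the rate

One might expect an exact model, a continuous record of the state, or a probing signal to improve on (9). For held inputs of bounded power, none of them improves its order.

**Theorem 2.** *Let Assumption 1 hold, let $f$ and $\sigma$ be known, and let the initial input be zero. Consider any causal controller whose input changes only at times in $\mathcal S$ and which satisfies $\sup_t\mathbb E|U(t)|^2\le\overline U^2$ when $D\equiv\underline D$. There is $c>0$, depending only on $L,\sigma,h,\overline U,\underline D,\overline D$, such that every estimator $\tilde D(t)$ based on $X|_{[0,t]}$ satisfies*
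$$\sup_{D\text{ admissible}}\mathbb E|\tilde D(t)-D(t)|\ge c\,\rho(t),\qquad t\ge0.\tag{20}$$
*For the scalar plant $f(x,u)=x+u$ with $\kappa(x)=-2x$, every such controller also satisfies*
$$\sup_{D\text{ admissible}}\mathbb E\big|U(t)-\kappa(P_{D(t)}(t))\big|^2\ge c\,\rho(t)^2,\qquad t\in\mathcal S,\ t\ge\underline D.\tag{21}$$

The controller of Theorem 1 belongs to this class by (8). Thus (9) has the optimal order for every plant that Theorem 1 covers. The order of the pointwise bound in (10) cannot be improved in general.

**Proof.** We use Le Cam's two-point method [21]. Compare $D_0\equiv\underline D$ with $D_1=\underline D+\Delta$, where $\Delta$ is one of
$$\Delta(s)\equiv\frac\theta{1+t},\qquad\Delta(s)=\big(\theta\sqrt\mu-\mu|s-t|\big)_+.$$
Choose the one with the larger value at $t$, so that $\Delta(t)\ge\theta\rho(t)/2$. Both are admissible for small $\theta\in(0,1]$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the observations up to time $t$. The two drifts differ by a process that is bounded on each path. By Girsanov's theorem,
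$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac12L^2|\sigma^{-1}|^2\int_0^t\mathbb E_0\big|U(s-\underline D)-U(s-\underline D-\Delta(s))\big|^2ds.$$
The integrand is at most $4\overline U^2$, and it vanishes unless a sampling time lies between the two arguments. Let $\ell$ be the length of the support of $\Delta$ in $[0,t]$. The integrand is then nonzero on a set of measure at most $C\Delta(t)(1+\ell)\le C\theta$.

Fix $\theta$ so small that the divergence is at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence
$$\mathbb E_0|\tilde D(t)-D_0(t)|+\mathbb E_1|\tilde D(t)-D_1(t)|\ge\Delta(t)/2,$$
which proves (20).

For the scalar plant, $P_d(t)=e^dX(t)+\int_{t-d}^te^{t-s}U(s)\,ds$. Under $\mathbb P_0$, the difference $P_{D_1(t)}(t)-P_{D_0(t)}(t)$ is the sum of an $\mathcal F_{t-\underline D}$-measurable term and
$$\big(e^{D_1(t)}-e^{\underline D}\big)\int_{t-\underline D}^te^{t-s}\sigma\,dW(s).$$
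This Gaussian term is independent of the first, and its standard deviation is at least a constant times $\Delta(t)$. So for some $c'>0$, the two benchmark inputs differ by at least $2c'\Delta(t)$ with $\mathbb P_0$-probability at least $\frac34$.

When they do, one of the events $F_i=\{|U(t)-\kappa(P_{D_i(t)}(t))|\ge c'\Delta(t)\}$, $i=0,1$, occurs. Thus $\mathbb P_0(F_0)+\mathbb P_1(F_1)\ge\frac34-\frac12$, and (21) follows. ∎

## 6 Example: the activator–repressor clock

The first example in [1] has the form
$$\dot x_1=-x_1+f_1(x_1,x_2)+U(t-D),\qquad\dot x_2=-\tfrac12x_2+f_2(x_1),$$
with $\kappa(x)=f_1(x^*)-f_1(x)$ at the setpoint $x^*$. We regard it as a model on $\mathbb R^2$, add noise as in (1), and shift $x^*$ to the origin.

The Hill functions $f_1,f_2$ are bounded with bounded gradients, so Assumption 1 holds. The delay-free loop consists of two stable scalar linear systems joined in cascade by a Lipschitz term, so Assumption 2 holds. Assumption 3 holds because $\kappa$ is not constant.

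With zero initial input, the stored input at a sampling time is described by finitely many numbers. The predictor is continuous in these numbers, the state and $d$. A finite network therefore approximates it within $\epsilon$ on any set $\{Z\le\overline Z\}$. Outside this set, use the predictor of the linear part. Its error is at most a constant $\bar c$, because the Hill terms are bounded. Assumption 4 then holds with $\epsilon_1=\bar c/\overline Z$, which is small for a large training domain.

Since the input enters additively, $\psi$ may be replaced by the scalar $\operatorname{sat}(u-u')$, the input step clipped to $[-1,1]$. Beyond boundedness and Lipschitz continuity, the form of $\psi$ is used only in the last part of Appendix B. Here that part is immediate, because the first component of $J_a$ is $\sum_k(u_k-u_k')\operatorname{sat}(u_k-u_k')$, whose terms are nonnegative. The statistic (5) becomes
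$$G_a(d)=\sum_k\operatorname{sat}(u_k-u_k')\big[X(s_k+d+w)-2X(s_k+d)+X(s_k+d-w)\big].$$
The delay is thus found by correlating input steps with second differences of the state. No kinetic constant appears in the statistic.

## 7 Conclusion

For globally Lipschitz, exponentially stabilizable plants with nondegenerate noise and held inputs, the delay can be learned separately from the dynamics. Within the error bounds of Theorem 1, a fixed inexact predictor gives global moment bounds without an actuator sensor. The delay is estimated to the same order as with an exact model, including when it drifts slowly. The proof relies on exact state measurements and on a known bound for the drift rate. Measurement noise, degenerate process noise and superlinear dynamics are not covered.

## Appendix A. Proof of Lemma 2

In this appendix, $c$ depends only on $L,M_0,\lambda,\overline D$. Assume $h\le\underline D$, $\tau\ge6\overline D$ and $L\epsilon_1\le\frac12$.

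*Growth.* Let $s_0$ be a sampling time in epoch $k$, and put $z(t)=\sup_{[s_0,t]}Z$ for $t\le t_{k+1}$. From (1),
$$|X(t)|\le Z(s_0)+\omega_k+L\int_{s_0}^tz.$$
For $s\in\mathcal S\cap[s_0,t)$, Lemma 1 and Assumption 4 give
$$|U(s)|\le c\Big(|X(s)|+Z(s_0)+\epsilon+\int_{s_0}^sz\Big)+\tfrac12z(s).$$
Also $Z(t)\le|X(t)|+Z(s_0)+\sup_{[s_0,t)}|U|$. We absorb the term $\frac12z$ and apply Gronwall's inequality to get
$$z(t)\le ce^{c(t-s_0)}\big(Z(s_0)+\epsilon+\omega_k\big).\tag{A.1}$$
Taking $s_0=t_k$ proves (11).

*Contraction.* Let $d$ be the value of $\hat D$ in epoch $k$, and set
$$v=\epsilon+\omega_k+\big(\epsilon_1+(1+\tau)h\big)\bar Z_k.$$
On $[t_k+\overline D,t_{k+1}]$, write
$$dX=f(X(t),U(t-d))\,dt+d\nu,\qquad\nu(t_k+\overline D)=0.$$
The values $U(t-d)$ and $U(t-D(t))$ agree unless $t-d$ is within $2h^2$ of a sampling time of the epoch. Such times $t$ have measure at most $4h^2(\tau/h+2)\le12\tau h$. Hence $|\nu|\le cv$.

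For a sampling time $s\in[t_k+\overline D,t_{k+1}-d]$, compare (2) with the equation for $X$ on $[s,s+d]$. Gronwall's inequality gives $|P_d(s)-X(s+d)|\le cv$. Over any interval of length $h$ in the epoch, $X$ moves by at most $Lh\bar Z_k+\omega_k$. With Assumption 4, this yields
$$|U(t)-\kappa(X(t+d))|\le cv,\qquad t\in[t_k+2\overline D,\,t_{k+1}-d].\tag{A.2}$$

Therefore $y=X-\nu$ satisfies $|\dot y-f(y,\kappa(y))|\le cv$ almost everywhere on $[t_k+3\overline D,t_{k+1}]$. Choose $\tau_0$ with $M_0e^{-\lambda\tau_0}\le\frac12$. Compare $y$ with the unperturbed loop on successive intervals of length $\tau_0$, and bound its initial value by (A.1). This gives
$$|X(t)|\le c\,2^{-(t-t_k)/\tau_0}Z_k+cv,\qquad t\in[t_k+3\overline D,\,t_{k+1}].$$
By (A.2), the same bound holds for $|U(t)|$ on $[t_k+3\overline D,t_{k+1}-\overline D]$.

Pick a sampling time $s_0\in[t_{k+1}-2\overline D,t_{k+1}-\overline D]$. Then $Z(s_0)\le c\,2^{-\tau/\tau_0}Z_k+cv$, and (A.1) gives
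$$Z_{k+1}\le c\,2^{-\tau/\tau_0}Z_k+c(\epsilon+\omega_k)+c\big(\epsilon_1+(1+\tau)h\big)\bar Z_k.$$
Choose $\tau$ so that the first coefficient is at most $\frac14$. Then, using (11), choose $h^*$ and $\bar\epsilon_1$ so that the last term is at most $\frac14(Z_k+\epsilon+\omega_k)$. After enlarging $c_1$ if necessary, this proves (12). ∎

## Appendix B. Proof of Lemma 4

Fix $a$, and take $K$ so large that $\beta<h/3$. Let $s_k'$ be the sampling time preceding $s_k$, so that $u_k'=U(s_k')$.

*One epoch.* We show that there are $R_1$ and $\pi_0>0$ such that the event
$$B_k=\{|z_k|\le R_1,\ |F(z_k)|\ge c_0/8\}$$
satisfies
$$\mathbb P(B_k\mid\mathcal F_{s_k'})\ge\pi_0\quad\text{on }\{Z(s_k')\le R\}.\tag{B.1}$$

Condition on $\mathcal F_{s_k'}$. This fixes $\hat D$ for the epoch and the input before $s_k$. By Assumption 3, one of $i=1,2$ satisfies
$$|f(x^\circ,\kappa(\xi_i))-f(x^\circ,u_k')|\ge c_0/2.$$
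The map $\Pi:X(s_k)\mapsto P_{\hat D}(s_k)$ is the flow (2) under a fixed input. It is a bijection of $\mathbb R^n$ with Lipschitz constant $e^{L\overline D}$. The backward flow bounds $\Pi^{-1}(\xi_i)$ in terms of $R$ and $\xi_i$.

Let $\gamma$ be the piecewise linear path with
$$\gamma(s_k')=X(s_k'),\qquad\gamma(s_k)=\Pi^{-1}(\xi_i),\qquad\gamma(s_k+d_*)=x^\circ.$$
Since $s_k-s_k'\ge h/3$ and $d_*\ge\underline D$, both $\gamma$ and $\dot\gamma$ are uniformly bounded. For $r\in(0,1]$, let $\mathcal T$ be the event that $|X-\gamma|<r$ on $[s_k',s_k+d_*]$.

On $\mathcal T$, the quantities $Z(s_k)$ and $|z_k|$ are at most some $R_1$. This bound does not depend on $r$, on $\epsilon_1\le\bar\epsilon_1$, or on the initial condition. Also on $\mathcal T$,
$$|u_k-\kappa(\xi_i)|\le L\big(\epsilon+\epsilon_1R_1+e^{L\overline D}r\big),\qquad|x_k-x^\circ|\le r,$$
and so
$$|F(z_k)|\ge\tfrac12c_0-L^2\epsilon-L^2R_1\epsilon_1-\big(L^2e^{L\overline D}+2L\big)r.$$
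We have $L^2\epsilon\le c_0/4$. Set $\epsilon_1^*=\min\{\bar\epsilon_1,\,c_0/(16L^2R_1)\}$, and fix $r$ so that the last term is at most $c_0/16$. Then $\mathcal T\subset B_k$.

To bound the probability of $\mathcal T$, define
$$\vartheta(t)=\sigma^{-1}\big[f(X(t),U(t-D(t)))-\dot\gamma(t)\big]$$
until $|X-\gamma|$ first reaches $r$, and $\vartheta=0$ afterwards. By (14), the only inputs that reach the plant on this interval are $u_k$, $u_k'$ and those counted in $Z(s_k')$. Thus $|\vartheta|\le V$ for a uniform constant $V$.

By Girsanov's theorem, there is a measure $\mathbb Q$ under which $W+\int\vartheta$ is a Brownian motion on this interval. The interval has length at most $2\overline D$, so $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{2V^2\overline D}$. Under $\mathbb Q$, the process $X-\gamma$ is $\sigma$ times a Brownian motion until it reaches radius $r$. Hence
$$\mathbb Q(\mathcal T)\ge\pi_1:=\mathbb P\Big(\sup_{t\le2\overline D}|\sigma W(t)|<r\Big)>0.$$
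The Cauchy–Schwarz inequality gives (B.1) with $\pi_0=\pi_1^2e^{-2V^2\overline D}$.

*Many epochs.* On $\mathcal A_l$, at least $K/2$ epochs have $Z(s_k')\le\bar Z_k\le R$. Since $B_k\in\mathcal F_{s_{k+1}'}$, Azuma's inequality gives
$$\sum_k\big[\mathbf 1_{B_k}-\mathbb P(B_k\mid\mathcal F_{s_k'})\big]\ge-\pi_0K/4$$
with probability at least $1-e^{-\pi_0^2K/32}$. So on an overwhelming subevent of $\mathcal A_l$, at least $\pi_0K/4$ of the events $B_k$ occur.

*The jumps do not cancel.* Let $\chi\ge0$ be continuous, compactly supported, and equal to one on $\{|z|\le R_1\}$. Let $g(z)=e^{-|z|^2}$. For $\phi\in\mathcal H$,
$$\langle J_a,\phi\rangle=\sum_kF(z_k)\cdot(\phi*g)(z_k).$$
The Fourier transform of $g$ is positive. Hence every function with a smooth, compactly supported Fourier transform has the form $\phi*g$. Such functions are uniformly dense among the continuous functions that vanish at infinity.

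For any $\theta>0$, we can therefore fix $\phi$ with $\sup|\phi*g-\chi F|\le\theta$. On $\mathcal A_l$ we have $\sum_k|F(z_k)|\le2L\sum_k\bar Z_k\le LR^2K$. On the subevent above, it follows that
$$\langle J_a,\phi\rangle\ge\sum_k\chi(z_k)|F(z_k)|^2-\theta LR^2K\ge\Big(\frac{\pi_0c_0^2}{256}-\theta LR^2\Big)K.$$
Take $\theta=\pi_0c_0^2/(512LR^2)$. Then $|J_a|\ge c_2K$ with $c_2=\pi_0c_0^2/(512|\phi|)$. The same constants serve for both values of $a$. ∎
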